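# Stable dual attainment closes the duality gap in nonconvex variational problems with infinitely many constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a nonconvex integral functional on $L^1$ under an integral cone constraint with values in a separable Banach space, where Lyapunov's theorem fails. For every closed convex cone we prove that there is no duality gap if the Lagrangian dual has a finite value and a solution for all small Lipschitz perturbations of the integrand. Dual solvability may be replaced by any common rate of convergence of the norm-truncated duals. Under superlinear growth, linear perturbations suffice. We also show that the quasi relative interior Slater condition gives strong duality for all data exactly when the cone has nonempty interior in a closed subspace of finite codimension. For every other cone, the primal and dual values on a compact convex set of quasi interior right-hand sides can be any bounded functions satisfying the evident necessary conditions.

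**Key words.** Strong duality, nonconvex variational problems, quasi relative interior, Lyapunov theorem, Baire category.

## 1 Introduction

This paper studies strong duality for nonconvex variational problems whose constraint takes values in an infinite dimensional space. Let $Y$ be a separable Banach space, $P\subseteq Y$ a closed convex cone, and

$$f(z)=\int_0^1 f_0(t,z(t))\,dt,\qquad g(z)=\int_0^1 g_0(t,z(t))\,dt\in Y,\qquad z\in L^1([0,1],\mathbb R^n).$$

The integrands satisfy the semicontinuity and linear growth conditions of Section 5, and no convexity is assumed. For $a\in Y$ we consider the problem and its Lagrangian dual

$$\psi(a)\doteq\inf\{f(z):\ g(z)\in a-P\},\tag{1.1}$$

$$v_D(a)\doteq\sup_{\lambda\in P^*}\ \inf_z\,[f(z)+\langle\lambda,g(z)-a\rangle].\tag{1.2}$$

*Strong duality* consists of two requirements: the two values agree, and the supremum in (1.2) is attained.

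Flores-Bazán and Mastroeni [9] developed a theory of strong duality, based on the quasi relative interior, for cones such as $L^p_+$ that have no interior points. They applied it to (1.1) with $Y=\mathbb R^m$. There Lyapunov's theorem makes the image set of the problem convex, and a relative interior condition gives strong duality [9, Corollary 5.5]; see also [8]. For the infinite dimensional cones that motivate their theory, only the closure of the image set is convex [16]. We ask two questions about this case.

- Is the first requirement of strong duality really independent of the second?
- For which cones does [9, Corollary 5.5] remain true with the quasi relative interior?

For a single objective, a dual solution does not exclude a gap. For an open set of objectives it does. More precisely, let $\nu$ be the dual value and $\nu_k$ the value obtained with multipliers of norm at most $k$. Suppose that $\nu$ is finite for all small Lipschitz perturbations of $f_0$. Theorem 5.2 shows that, if there is a gap, then $\nu-\nu_k$ violates any prescribed rate of decay for a generic small perturbation. In particular, the perturbed dual generically has no solution. A converse holds as well, so the absence of a gap on such an open set of objectives is characterized by the dual problems alone. Under superlinear growth, linear perturbations already detect a gap. None of this requires a condition on $P$.

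The answer to the second question is a dichotomy. If $P$ has nonempty interior in a closed subspace of finite codimension, the corollary extends (Theorem 6.1). For every other cone, Theorem 6.3 determines all bounded pairs $(\psi,v_D)$ that occur on a compact convex set of quasi interior points. In particular, $\psi$ need not be convex, or even Borel, along a segment of such points.

Earlier work avoids the failure of Lyapunov's theorem in several ways. One may replace $[0,1]$ by a saturated measure space [15]. One may also combine approximate convexity with a Slater condition [11], or with the finite codimension condition of control theory [13]. Relaxation gaps are classically excluded by normality [17] or by calmness of the original nonconvex problem [5]. For convex problems, strong duality under all linear perturbations is characterized by a closedness condition [4, 10]. Our criterion works on the Lebesgue interval and needs no interior point. Under superlinear growth, it shows that the same closedness condition is necessary and sufficient for a feasible nonconvex problem (1.1).

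Section 2 contains the preliminaries. Section 3 proves the main results for an abstract cone constrained problem, and Section 4 draws their consequences for strong duality. Section 5 applies them to (1.1). Section 6 treats the quasi relative interior condition.

## 2 Notation and preliminary results

All spaces are real Banach spaces, and $P^*\doteq\{\lambda\in Y^*:\langle\lambda,y\rangle\ge0\ \ \forall y\in P\}$. The characteristic function of a set $B$ is $\chi_B$. A set is *meagre* if it is a countable union of nowhere dense sets. It is *analytic* if it is empty or a continuous image of a complete separable metric space.

Let $D\subseteq Y$ be convex and $a\in D$. We write $a\in\operatorname{qi}D$ if $\overline{\operatorname{cone}}(D-a)=Y$, and $a\in\operatorname{qri}D$ if this cone is a subspace [2]. If $D$ has nonempty interior in its closed affine hull, the separation theorem shows that $\operatorname{qri}D$ equals that interior.

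**Definition 2.1.** The cone $P$ is of *finite type* if $Y_0\doteq\overline{P-P}$ has finite codimension and $P$ has nonempty interior in $Y_0$.

These are the compactly epi-Lipschitzian closed convex cones of [3]. The next lemma is a form of their known dual description. We include the short proof.

**Lemma 2.2.** *If $Y$ is separable and $P$ is not of finite type, then $P^*$ contains a sequence of unit vectors converging weak$^*$ to $0$.*

*Proof.* Suppose first that $Y_0$ has infinite codimension. Take a dense sequence $(v_i)$ in $Y$ and unit functionals $\lambda_n$ vanishing on $Y_0$ and on $v_1,\dots,v_n$. These have the required properties.

Otherwise $P$ has empty interior in $Y_0$. Let $(p_i)$ be dense in $\{p\in P:\|p\|\le1\}$, put $e=\sum_i2^{-i}p_i$, and choose $e_n\in Y_0\setminus P$ with $e_n\to e$. Separation in $Y_0$ and the Hahn–Banach theorem give $\lambda_n\in P^*$ with
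$$\|\lambda_n\|=\|\lambda_n|_{Y_0}\|=1,\qquad\langle\lambda_n,e_n\rangle<0.$$
A subsequence converges weak$^*$ to some $\lambda\in P^*$ with $\langle\lambda,e\rangle\le0$. Thus $\lambda$ vanishes at each $p_i$, hence on $Y_0$. Along this subsequence, $\lambda_n-\lambda$ belongs to $P^*$, has norm at least $1$, and tends weak$^*$ to $0$. It remains to normalize. □

We also need the standard link between penalization and bounded multipliers.

**Lemma 2.3.** *Let $C\ne\emptyset$, $f:C\to\mathbb R$, $g:C\to Y$ and $\rho(x)\doteq\operatorname{dist}(g(x),-P)$. Assume that $\mathcal E\doteq(f,g)(C)+(\mathbb R_+\times P)$ has convex closure. Then, for every $k>0$,*
$$\inf_C(f+k\rho)=\max_{\lambda\in P^*,\ \|\lambda\|\le k}\ \inf_{x\in C}\,[f(x)+\langle\lambda,g(x)\rangle].$$

*Proof.* The inequality "$\ge$" holds because $\langle\lambda,g(x)\rangle\le\|\lambda\|\rho(x)$ for $\lambda\in P^*$. We may therefore assume that the left side, say $c$, is finite.

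The open convex set $W=\{(u,v):u+k\|v\|<c\}$ misses $\mathcal E$, and hence misses $\overline{\mathcal E}$. Take $(\gamma,\lambda)\ne0$ such that the infimum of $\gamma u+\langle\lambda,v\rangle$ on $\mathcal E$ is at least its supremum on $W$. Finiteness of this supremum forces $\|\lambda\|\le k\gamma$. So we may take $\gamma=1$, and the supremum is then $c$. Therefore
$$f(x)+\langle\lambda,g(x)+p\rangle\ge c\qquad\forall x\in C,\ p\in P.$$
This gives $\lambda\in P^*$ and the assertion. □

## 3 Truncated duals and the duality gap: main results

Let $f:X\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous (lsc), with $C\doteq\operatorname{dom}f\ne\emptyset$, and let $g:X\to Y$ be continuous. The feasible set $K\doteq\{x\in C:g(x)\in-P\}$ may be empty.

The perturbations form a Banach space $\mathcal B$ of functions $h:X\to\mathbb R$ such that
$$h(0)=0,\qquad|h(x)-h(x')|\le\|h\|\,\|x-x'\|.$$
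Throughout Sections 3 and 4 we assume:

**(H)** *For every $h\in\mathcal B$, the set $(f+h,g)(C)+(\mathbb R_+\times P)$ has convex closure.*

For $h\in\mathcal B$ and $k=1,2,\dots$, define
$$\mu(h)\doteq\inf_K(f+h),\qquad \nu_k(h)\doteq\sup_{\lambda\in P^*,\ \|\lambda\|\le k}\ \inf_C\,(f+h+\lambda\circ g),\qquad\nu(h)\doteq\sup_k\nu_k(h).$$
Thus $\nu(h)\le\mu(h)$ is the dual value for the objective $f+h$. By Lemma 2.3, the supremum defining $\nu_k(h)$ is attained, and
$$\nu_k(h)=\inf_C(f+h+k\rho).\tag{3.1}$$

A *rate* is a sequence $\omega=(\omega_k)$ of nonnegative numbers tending to $0$. Set
$$\mathcal D\doteq\operatorname{int}\{h\in\mathcal B:\nu(h)\in\mathbb R\},\qquad\mathcal G\doteq\{h\in\mathcal D:\mu(h)>\nu(h)\},$$
$$\mathcal R_\omega\doteq\{h\in\mathcal D:\ \nu(h)-\nu_k(h)=O(\omega_k)\text{ as }k\to\infty\}.$$
For the zero rate, $\mathcal R_0$ is the set of $h\in\mathcal D$ whose dual problem has a solution.

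**Proposition 3.1.**

*(a) The function $\nu$ is continuous on $\mathcal D$, and $\mathcal G$ is open.*

*(b) If $V\subseteq\mathcal D$ is open and $V\cap\mathcal R_\omega$ is not meagre for some rate $\omega$, then $V$ contains a closed ball of positive radius on which $\nu_k\to\nu$ uniformly.*

*Proof.* (a) By (3.1), each $\nu_k$ is concave and upper semicontinuous. The sets $U_k=\{\nu_k\ge-k\}$ are closed, convex and increasing, and they cover $\mathcal D$. By Baire's theorem, $\mathcal D$ lies in the closure of the open convex set $W=\bigcup_k\operatorname{int}U_k$. Hence $\mathcal D\subseteq\operatorname{int}\overline W=W$.

It follows that each point of $\mathcal D$ has a ball around it on which $\nu$ is finite and bounded below. There $\nu$ is concave, as an increasing limit of concave functions, and so it is continuous.

If $K=\emptyset$, then $\mathcal G=\mathcal D$. Otherwise $\mu$ is concave and $\nu\le\mu<+\infty$, so $\mu$ is also continuous on $\mathcal D$. In both cases $\mathcal G$ is open.

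(b) The set $V\cap\mathcal R_\omega$ is the union over $n$ of the sets
$$\{h\in V:\ \nu(h)-\nu_k(h)\le n\omega_k\ \ \forall k\ge n\}.$$
They are closed in $V$ because $\nu-\nu_k$ is lsc. One of them therefore has interior points. □

In the first theorem $\mathcal B$ contains the distance functions. Its proof uses an iteration of the kind that underlies Ekeland's principle [6].

**Theorem 3.2.** *Assume that, for every $x\in X$, the function $d_x\doteq\|\cdot-x\|-\|x\|$ belongs to $\mathcal B$ and has norm at most $1$. Then $\mathcal G\cap\mathcal R_\omega$ is meagre for every rate $\omega$. Moreover, for an open set $U\subseteq\mathcal D$ the following are equivalent:*

*(a) $\mu(h)=\nu(h)$ for all $h\in U$;*

*(b) $\nu_k\to\nu$ locally uniformly on a dense open subset of $U$;*

*(c) for every nonempty open $V\subseteq U$ there is a rate $\omega$ such that $V\cap\mathcal R_\omega$ is not meagre.*

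*Proof.* Let $B\subseteq\mathcal D$ be a closed ball with centre $h$ and radius $\delta>0$ such that $\varepsilon_k\doteq\sup_B(\nu-\nu_k)\to0$. We first show that $\mu(h)=\nu(h)$.

Put $\Phi_k=f+h+k\rho$. For $x\in C$ we have $h+\delta d_x\in B$, so $\nu_j(h+\delta d_x)\le\nu_k(h+\delta d_x)+\varepsilon_k$ whenever $\varepsilon_k$ is finite. By (3.1), this gives
$$\inf_{y\in C}\,[\Phi_j(y)+\delta\|y-x\|]\le\Phi_k(x)+\varepsilon_k\qquad\forall j.\tag{3.2}$$

Fix $\eta>0$. Choose $k_1<k_2<\cdots$ with $\varepsilon_{k_i}<2^{-i}\eta$, and choose $x_1$ with $\Phi_{k_1}(x_1)\le\nu(h)+\eta$. By (3.2) we can successively choose $x_{i+1}\in C$ with
$$\Phi_{k_{i+1}}(x_{i+1})+\delta\|x_{i+1}-x_i\|\le\Phi_{k_i}(x_i)+2^{-i}\eta.$$
Since $\Phi_{k_i}\ge\nu_{k_1}(h)>-\infty$, summation yields
$$\sum_i\|x_{i+1}-x_i\|<\infty,\qquad\Phi_{k_i}(x_i)\le\nu(h)+2\eta.$$
Let $x=\lim x_i$. Each $\Phi_j$ is lsc, so
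$$\Phi_j(x)\le\liminf_i\Phi_{k_i}(x_i)\le\nu(h)+2\eta\qquad\forall j.$$
This forces $\rho(x)=0$ and $f(x)+h(x)\le\nu(h)+2\eta$. Hence $\mu(h)=\nu(h)$.

In particular, no such ball lies in $\mathcal G$. Proposition 3.1(b), with $V=\mathcal G$, now proves the first assertion.

(c) ⇒ (a): The set $V=U\cap\mathcal G$ is open. By the first assertion and (c), it is empty.

(b) ⇒ (c): The set $V$ contains a ball $B$ on which the convergence is uniform. Take $\omega_k=\min\{1,\sup_B(\nu-\nu_k)\}$.

(a) ⇒ (b): Let $\bar h\in U$, and let $\varepsilon>0$ be such that the closed ball of radius $3\varepsilon$ around $\bar h$ lies in $U$. Since $\mu(\bar h)$ is finite, Ekeland's principle on the closed set $g^{-1}(-P)$ gives $x_0\in K$ that minimizes $f+h_1$ on $K$, where $h_1=\bar h+\varepsilon d_{x_0}$.

Let $h=h_1+\varepsilon d_{x_0}+q$ with $\|q\|\le\varepsilon$. The function $h-h_1$ attains its minimum over $X$, say $c$, at $x_0$. Using (a) at $h_1$, we obtain
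$$\nu_k(h)\ge\nu_k(h_1)+c,\qquad\nu(h)\le f(x_0)+h(x_0)=\nu(h_1)+c.$$
So $\nu(h)-\nu_k(h)\le\nu(h_1)-\nu_k(h_1)$ on a ball of radius $\varepsilon$ whose centre is within $2\varepsilon$ of $\bar h$. Since $\varepsilon$ can be arbitrarily small, (b) follows. □

With weak compactness, the first assertion holds for linear perturbations. The proof adapts the classical argument connecting generic differentiability with strong convergence of minimizing sequences; compare [7].

**Theorem 3.3.** *Let $X$ be separable and $\mathcal B=X^*$. Assume that the sublevel sets of $f+p$ are relatively weakly compact for every $p\in X^*$. Then $\mathcal G\cap\mathcal R_\omega$ is meagre for every rate $\omega$.*

*Proof.* Otherwise Proposition 3.1 gives an open ball $B\subseteq\mathcal G$ with $\varepsilon_k\doteq\sup_B(\nu-\nu_k)\to0$. We consider only indices $k$ for which $\varepsilon_k$ is finite.

For $p\in B$, choose $x_k(p)$ at which $f+p+k\rho$ is at most $\nu_k(p)+1/k$. Then
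$$\nu_k(q)\le\nu_k(p)+1/k+\langle q-p,x_k(p)\rangle\qquad\forall q\in B.\tag{3.3}$$
The sequence $(x_k(p))$ lies in a sublevel set of $f+p$, so it has a weak cluster point $\bar x(p)$. Passing to the limit in (3.3) gives
$$\nu(q)\le\nu(p)+\langle q-p,\bar x(p)\rangle\qquad\forall p,q\in B.\tag{3.4}$$

Let $(u_i)$ be dense in $X$, and put $S_{i,n}=\{q\in B:\|\bar x(q)-u_i\|\le1/n\}$. For each $n$ these sets cover $B$, so $\bigcup_i\operatorname{int}\overline{S_{i,n}}$ is open and dense in $B$. Choose $p\in B$ that belongs to this union for every $n$.

Given $n$, there are $i$ and $r>0$ such that the closed ball of radius $r$ around $p$ lies in $B\cap\overline{S_{i,n}}$. Apply (3.4) with $p$ and $q$ interchanged, first for $q\in S_{i,n}$. By continuity of $\nu$,
$$\nu(p)-\nu(q)\le\langle p-q,u_i\rangle+r/n\qquad\text{whenever }\|q-p\|\le r.$$
Together with (3.3), this gives $\langle p-q,x_k(p)-u_i\rangle\le r/n+\varepsilon_k+1/k$ for the same $q$. Consequently
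$$\limsup_k\|x_k(p)-u_i\|\le1/n.$$

As $n$ is arbitrary, $(x_k(p))$ is a Cauchy sequence. By lower semicontinuity its limit $x$ satisfies $f(x)+\langle p,x\rangle+j\rho(x)\le\nu(p)$ for all $j$. Thus $x\in K$ and $\mu(p)=\nu(p)$, contradicting $p\in\mathcal G$. □

## 4 Consequences and relation to earlier results

**Corollary 4.1.** *Under the assumptions of Theorem 3.2 or of Theorem 3.3, let $U\subseteq\mathcal D$ be open.*

*(a) If $U\setminus\mathcal R_\omega$ is meagre for some rate $\omega$, then $\mu=\nu$ everywhere on $U$.*

*(b) Strong duality holds for every $h\in U$ if and only if the dual problem has a solution for every $h\in U$.*

*Proof.* In (a), the open set $U\cap\mathcal G$ is meagre, hence empty. For (b), take $\omega=0$. □

Below, the star on a function denotes the Fenchel conjugate.

**Corollary 4.2.** *Under the assumptions of Theorem 3.3, suppose that $K\neq\emptyset$ and that $f+p$ is bounded below for every $p\in X^*$. The following are equivalent:*

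*(a) strong duality holds for $f+p$, for every $p\in X^*$;*

*(b) the dual problem has a solution for every $p\in X^*$;*

*(c) the set $\mathcal K\doteq\bigcup_{\lambda\in P^*}\operatorname{epi}(f+\lambda\circ g)^*$ is weak$^*$ closed in $X^*\times\mathbb R$.*

*Proof.* Here $\mathcal D=X^*$, so (a) and (b) are equivalent by Corollary 4.1. We have $(-p,r)\in\mathcal K$ exactly when $\inf_C(f+p+\lambda\circ g)\ge-r$ for some $\lambda\in P^*$. Thus the section of $\mathcal K$ over $-p$ is a half-line with endpoint $-\nu(p)$, and it is closed exactly when the dual has a solution. This proves (c) ⇒ (b).

Under (a), $\mathcal K$ is the epigraph of $p\mapsto\sup_K(p-f)$, which is weak$^*$ closed. □

**Remark 4.3.** For convex data, the equivalence of (a) and (c) is known without compactness; see [4, 10]. Those results rely on convexity to identify the closure of $\mathcal K$ with the epigraph just mentioned. Under (H) alone this identification can fail, as the problems of Section 6 show. Corollary 4.2 says that it holds whenever $\mathcal K$ is closed.

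**Remark 4.4.** The convergence $\nu_k(h)\to\nu(h)$ holds for every $h\in\mathcal D$, with or without a gap. So a rate that depends freely on $h$ carries no information. By Corollary 4.1, a common rate closes the gap however slow it is, even though the constant in $O(\omega_k)$ may depend on $h$.

## 5 Strong duality for a variational problem with infinitely many constraints

We return to (1.1), with $X=L^1([0,1],\mathbb R^n)$ and $Y$ separable. We call the data *admissible* if the following conditions hold.

- $f_0:[0,1]\times\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is Borel, and $f_0(t,\cdot)$ is lsc.
- $g_0:[0,1]\times\mathbb R^n\to Y$ is measurable in $t$ and continuous in the second variable.
- There are $c\ge0$ and $b\in L^1[0,1]$ such that $f_0(t,\xi)\ge-c|\xi|-b(t)$ and $\|g_0(t,\xi)\|\le c|\xi|+b(t)$.
- $C\doteq\operatorname{dom}f$ is nonempty.

Then $f$ is lsc on $X$ by Fatou's lemma, and the Bochner integral $g$ is continuous by Vitali's theorem. We say that $f_0$ is *superlinear* if $f_0(t,\xi)\ge\vartheta(|\xi|)-b_1(t)$ for some $b_1\in L^1[0,1]$ and some $\vartheta\ge0$ with $\vartheta(s)/s\to\infty$ as $s\to\infty$.

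Let $\mathcal L$ be the Banach space of functionals $h(z)=\int_0^1h_0(t,z(t))\,dt$, where $h_0$ is measurable in $t$, $h_0(t,0)=0$, and
$$\|h\|\doteq\operatorname*{ess\,sup}_t\ \operatorname{Lip}h_0(t,\cdot)<\infty.$$
It contains $X^*=L^\infty$. It also contains each $d_z$, whose integrand is $|\xi-z(t)|-|z(t)|$.

The next lemma is Uhl's approximation argument [16], with finitely many coordinates kept exact.

**Lemma 5.1.** *Let the data be admissible, $h\in\mathcal L$, and $Y_0\subseteq Y$ a closed subspace of finite codimension. Given $z_1,\dots,z_r\in C$, weights $\alpha_i\ge0$ with sum $1$, and $\varepsilon>0$, there is $z\in C$ such that*
$$(f+h)(z)=\sum_i\alpha_i(f+h)(z_i),\qquad y\doteq g(z)-\sum_i\alpha_ig(z_i)\in Y_0,\qquad\|y\|\le\varepsilon.$$
*In particular, (H) holds for $\mathcal B=\mathcal L$ and for $\mathcal B=L^\infty$.*

*Proof.* Put $\gamma_i=g_0(\cdot,z_i(\cdot))$, and choose simple functions $s_i$ with $\sum_i\|\gamma_i-s_i\|_{L^1}\le\varepsilon/2$. Let $\pi:Y\to Y/Y_0$ be the quotient map. The integrable functions
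$$F_i=\big((f_0+h_0)(\cdot,z_i(\cdot)),\ \pi\gamma_i,\ s_i\big)$$
take values in a finite dimensional space. Lyapunov's theorem (see [9, Theorem 5.1]) gives a measurable partition $(B_i)$ of $[0,1]$ with $\sum_i\int_{B_i}F_i=\sum_i\alpha_i\int_0^1F_i$. The function $z=\sum_iz_i\chi_{B_i}$ has the stated properties.

Consequently the convex hull of the set in (H) lies in its closure, and so the closure is convex. □

Fix $a\in Y$. We use the notation of Section 3 with $g-a$ in place of $g$.

**Theorem 5.2.** *Let the data be admissible and let $P$ be any closed convex cone. Suppose that either $\mathcal B=\mathcal L$, or $\mathcal B=L^\infty$ and $f_0$ is superlinear. Let $U\subseteq\mathcal B$ be an open set on which the dual value is finite.*

*(a) The set of $h\in U$ with a duality gap is open. For every rate $\omega$, the estimate $\nu(h)-\nu_k(h)=O(\omega_k)$ holds only on a meagre part of this set.*

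*(b) Strong duality holds for all $h\in U$ if and only if the dual has a solution for all $h\in U$.*

*(c) If $\mathcal B=\mathcal L$, the gap vanishes on $U$ if and only if $\nu_k\to\nu$ locally uniformly on a dense open subset of $U$.*

*(d) If $f_0$ is superlinear and $\psi(a)<+\infty$, strong duality holds for all linear perturbations if and only if $\mathcal K$ is weak$^*$ closed.*

*Proof.* Lemma 5.1 gives (H), and $\mathcal L$ satisfies the hypothesis of Theorem 3.2. If $f_0$ is superlinear, then $f+p$ is bounded below for each $p\in L^\infty$, and its sublevel sets are uniformly integrable. They are relatively weakly compact by the Dunford–Pettis theorem, so Theorem 3.3 applies. The assertions now follow from Proposition 3.1, these two theorems, and Corollaries 4.1 and 4.2. □

The dual value is finite near $h=0$ if, for instance, $\psi(a)<+\infty$ and $f_0(t,\xi)\ge c_0|\xi|-b(t)$ with $c_0>0$.

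Part (a) does not assume feasibility. It therefore gives a criterion for the conclusion of Lyapunov's theorem at a given point.

**Corollary 5.3.** *Let $\gamma\in L^1([0,1],Y)$, and let $a$ lie in the closure of $R=\{\int_B\gamma:\ B\text{ measurable}\}$. If*
$$\sup_{\lambda\in Y^*}\Big[\int_0^1\min\{0,\ p(t)+\langle\lambda,\gamma(t)\rangle\}\,dt-\langle\lambda,a\rangle\Big]$$
*is attained for a nonmeagre set of $p\in L^\infty[0,1]$, then $a\in R$.*

*Proof.* Take $P=\{0\}$ and $g_0(t,\xi)=\min\{1,|\xi|\}\gamma(t)$. Let $f_0$ be $0$ for $\xi\in\{0,1\}$ and $+\infty$ elsewhere. The supremum above is $\nu(p)$, and $|\nu(p)|\le\|p\|_{L^1}$ because $a\in\overline R$. If $a\notin R$, every $p$ has a gap. This contradicts Theorem 5.2(a) with $\omega=0$. □

The first example shows how the dual hypothesis can be checked for a cone that is not of finite type.

**Example 5.4.** Let $Y$ be the Lipschitz-free space over $\mathbb R^n$. It is generated by the point masses $\delta_\xi$, and $Y^*$ consists of the Lipschitz functions vanishing at $0$. Take $P=\{0\}$, $f_0=0$, $g_0(t,\xi)=\delta_\xi$ and $a=g(\bar z)$ for some $\bar z\in X$. The constraint prescribes the law of $z$, so $\mu(h)$ is the value of Monge's problem with cost $h_0$. The dual objective is
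$$\int_0^1\inf_\xi\,[h_0(t,\xi)+\lambda(\xi)]\,dt-\int_0^1\lambda(\bar z(t))\,dt.$$

Let $k\ge\|h\|$. The objective is finite at $\lambda=k|\cdot|$. Whenever it is finite at $\lambda$, replace $\lambda$ by the $k$-Lipschitz function $\inf_\eta[\lambda(\eta)+k|\cdot-\eta|]\le\lambda$. The inner infima do not change, and additive constants play no role. Thus $\nu_k(h)=\nu(h)\in\mathbb R$, and Theorem 5.2 gives strong duality for all $h\in\mathcal L$. This recovers, for these costs, the known equality of the Monge and Kantorovich values; compare [1, 14].

The second example shows that linear perturbations do not suffice under linear growth, even when $Y=\mathbb R^2$.

**Example 5.5.** Minimize $\int_0^1(z_1+2z_2)$ over $z_1,z_2\ge0$, subject to
$$\int_0^1\min\{1,z_1\}=0,\qquad\int_0^1(z_1+z_2)=1.$$
For $p\in L^\infty$, let $m(p)=\operatorname{ess\,inf}\min\{1+p_1,2+p_2\}$. The dual objective equals $-\infty$ unless $-\lambda_2\le m(p)$, and it is always at most $-\lambda_2$. It equals $m(p)$ at $\lambda=(0,-m(p))$. So the dual has a solution for every $p$. Nevertheless $\nu(0)=1$ and $\mu(0)=2$.

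## 6 The quasi relative interior condition

We now examine the Slater-type condition of [9],
$$a\in\operatorname{qri}\big(\operatorname{co}g(C)+P\big).\tag{6.1}$$
The positive part uses the familiar combination of approximate convexity and finite codimension; compare [13].

**Theorem 6.1.** *Let $P$ be of finite type and let the data be admissible. If (6.1) holds and $\psi(a)>-\infty$, then $\psi(a)$ is finite and strong duality holds at $a$.*

*Proof.* Let $e$ be an interior point of $P$ in $Y_0=P-P$, and let $\pi:Y\to Y/Y_0$ be the quotient map. Put $D=\operatorname{co}g(C)+P$ and $M=\operatorname{aff}D$. Since $M+Y_0=M$, the set $M$ is closed. With $\mathcal E=(f,g)(C)+(\mathbb R_+\times P)$, define
$$\tilde\psi(y)=\inf\{u:(u,y)\in\operatorname{co}\mathcal E\}.$$
This function is convex, has domain $D$, and satisfies $\tilde\psi\le\psi$.

Choose $z_0,\dots,z_r\in C$ such that the points $\pi g(z_i)$ form an affine basis of $\pi M$. Then $\operatorname{co}\{g(z_i)\}+P$ has nonempty interior in $M$, and $\tilde\psi\le\max_if(z_i)$ on this set. Hence (6.1) says that $a$ is interior to $D$ in $M$. On that interior, $\tilde\psi$ is either identically $-\infty$, or finite and continuous.

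Let $s>0$ and $(u,a-se)\in\operatorname{co}\mathcal E$. Lemma 5.1 gives $z\in C$ with $f(z)\le u$ and $g(z)\in a-se+y-P$, where $y\in Y_0$ is so small that $se-y\in P$. This $z$ is feasible, so $\psi(a)\le\tilde\psi(a-se)$. The case $\tilde\psi=-\infty$ is therefore excluded, and letting $s\downarrow0$ gives $\psi(a)=\tilde\psi(a)\in\mathbb R$.

Take a subgradient of $\tilde\psi|_M$ at $a$ and extend it to $-\lambda\in Y^*$. Then
$$f(z)+\langle\lambda,g(z)+p-a\rangle\ge\psi(a)\qquad\forall z\in C,\ p\in P.$$
Thus $\lambda\in P^*$, and strong duality holds. □

Every other cone can conceal countably many equality constraints, as the next lemma shows.

**Lemma 6.2.** *Suppose that $P$ is not of finite type, and let $M\subseteq Y$ be compact. There are $y_1,y_2,\ldots\in Y$ with $\sum_l\|y_l\|<\infty$ such that:*

*(a) $y_3,y_6,y_9,\dots$ span a dense subspace of $Y$;*

*(b) if $|\tau_l|\le2$ for all $l$ and $\sum_l\tau_ly_l\in M-P$, then $\tau_l=0$ for all $l$.*

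*Proof.* Choose unit vectors $v_l$ such that every tail of $(v_{3j})$ is dense in the unit sphere. The set
$$M'=M-\Big\{\sum_l\tau_l2^{-l}v_l:\ |\tau_l|\le2\Big\}$$
is compact. Put $\varepsilon_n=2^{-n^2}$. The sequence in Lemma 2.2 tends to $0$ uniformly on compact sets. We can therefore successively choose unit vectors $\lambda_n\in P^*$ and $x_n\in Y$ with
$$|\langle\lambda_n,\cdot\rangle|\le\varepsilon_n/n\ \text{ on }M'\cup\{x_1,\dots,x_{n-1}\},\qquad\langle\lambda_n,x_n\rangle\ge1/2.$$
Let $(l(n),s_n)$ take every value in $\{1,2,\dots\}\times\{-1,1\}$ infinitely often, with $l(n)\le n$. Define
$$y_l=2^{-l}v_l+\sum_{n:\ l(n)=l}s_n\varepsilon_nx_n.$$
These vectors have summable norms, and $\|2^ly_l-v_l\|\le2^l\sum_{n\ge l}\varepsilon_n\to0$. This proves (a).

Under the hypothesis of (b), we have $\sum_is_i\tau_{l(i)}\varepsilon_ix_i\in M'-P$. Applying $\lambda_n$ and dividing by $\varepsilon_n$ gives
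$$s_n\tau_{l(n)}\langle\lambda_n,x_n\rangle\le\frac3n+\frac2{\varepsilon_n}\sum_{i>n}\varepsilon_i\longrightarrow0.$$
For fixed $l$, the left side is at least $|\tau_l|/2$ for infinitely many $n$. Hence $\tau_l=0$. □

Call a function $\varphi$ on $Q\subseteq Y$ *nonincreasing* if $\varphi(a)\le\varphi(a')$ whenever $a,a'\in Q$ and $a-a'\in P$. For any admissible data, the following necessary conditions hold:

- $\psi$ and $v_D$ are nonincreasing, and $v_D\le\psi$;
- $v_D$ is convex and lsc;
- each set $\{\psi<c\}=g(\{f<c\})+P$ is analytic.

If $P$ is not of finite type, bounded values on a compact convex set obey no further restriction, even under (6.1).

**Theorem 6.3.** *Suppose that $P$ is not of finite type, and let $Q\subseteq Y$ be nonempty, compact and convex. Let $\varphi\le\Psi$ be nonincreasing functions from $Q$ to $[0,1]$. Assume that $\varphi$ is convex and lsc and that all sets $\{\Psi<c\}$ are analytic. Then there are admissible data, with $n=3$ and $f_0$ superlinear, such that for every $a\in Q$,*
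$$\psi(a)=\Psi(a),\qquad v_D(a)=\varphi(a),\qquad a\in g(C),\qquad\overline{\operatorname{cone}}(g(C)-a)=Y.$$
*In particular, $Q\subseteq\operatorname{qi}(\operatorname{co}g(C)+P)$.*

*Proof.* *Step 1: parametrization.* The set $E=\{(u,y)\in[0,1]\times Q:u\ge\varphi(y)\}$ is compact and convex. Its subset
$$S=\{(u,y)\in E:\ u>\Psi(y)\text{ or }u=1\}$$
is analytic. Hence $S$ is the projection of a $G_\delta$ subset of $E\times\{0,1\}^{\mathbb N}$ [12, Section 14]. This compact product is a continuous image of the Cantor set $\Theta\subseteq[0,1]$. We thus obtain a continuous surjection $(\alpha,\beta):\Theta\to E$ and a $G_\delta$ set $H\subseteq\Theta$ whose image is $S$.

Write $H=\bigcap_{k\ge1}O_k$ with $O_k$ open in $\Theta$. Write each $O_k$ as a disjoint union of clopen sets $O_{k,N}$, $N\ge1$, some of which may be empty. Let $w_0=1,w_1,w_2,\dots$ be the Walsh basis of $L^2[0,1]$, whose members take the values $\pm1$. With $J_k=\,]2^{-k},2^{1-k}]$, define
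$$u_\theta=\sum_{k,N}\chi_{O_{k,N}}(\theta)\,w_N\chi_{J_k},\qquad c_j(\theta)=\int_0^1u_\theta w_j\,dt.$$
Then $|u_\theta|\le1$, and
$$|u_\theta|=1\ \text{a.e.}\iff\theta\in H.\tag{6.2}$$

Each $c_j$ is continuous. Indeed, for fixed $k$, the series $\sum_N\chi_{O_{k,N}}(\theta)\int_{J_k}w_Nw_j$ has continuous terms with disjoint supports and coefficients tending to $0$. So it converges uniformly, and its sum is bounded by $2^{-k}$.

*Step 2: the data.* Write $\xi=(\theta,\sigma,\eta)$, and let $W=\Theta\times\{-1,1\}\times[-1,1]$. For $\xi\in W$ and $j\ge0$, put
$$e_{3j+1}(t,\xi)=w_{j+1}(t)\theta,\qquad e_{3j+2}(t,\xi)=w_j(t)\sigma-c_j(\theta),\qquad e_{3j+3}(t,\xi)=w_j(t)\eta.$$
Take $(y_l)$ from Lemma 6.2 with $M=Q-Q$. On $W$, define
$$f_0(t,\xi)=\alpha(\theta),\qquad g_0(t,\xi)=\beta(\theta)+\sum_le_l(t,\xi)y_l.$$
Outside $W$, put $f_0=+\infty$. To extend $g_0$, interpolate $\beta$ and the $c_j$ affinely across the gaps of $\Theta$, and compose with the projection of $\mathbb R^3$ onto $[0,1]\times[-1,1]^2$. Since $|e_l|\le2$, the data are admissible. Since $W$ is compact, $f_0$ is superlinear.

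For $z=(\theta(\cdot),\sigma(\cdot),\eta(\cdot))\in C$, let $\bar\beta(z)=\int_0^1\beta(\theta(t))\,dt$ and $\tau_l(z)=\int_0^1e_l(t,z(t))\,dt$. Then
$$(f(z),\bar\beta(z))\in E,\qquad g(z)=\bar\beta(z)+\sum_l\tau_l(z)y_l.\tag{6.3}$$
From now on, fix $a\in Q$.

*Step 3: the primal value.* Suppose that $z\in C$ and $g(z)\in a-P$. By (6.3) and Lemma 6.2(b), all $\tau_l(z)$ vanish. The equations $\tau_{3j+1}=0$ say that $\theta(\cdot)$ is a constant $\theta\in\Theta$. The equations $\tau_{3j+2}=0$ then say that $\sigma=u_\theta$. By (6.2) we get $\theta\in H$, and so $(f(z),g(z))=(\alpha(\theta),\beta(\theta))\in S$. Therefore
$$f(z)\ge\Psi(g(z))\ge\Psi(a).$$

Conversely, every $(u,a)\in S$ equals $(f(z),g(z))$ for some $z=(\theta,u_\theta,0)$ with $\theta\in H$. Hence $\psi(a)=\Psi(a)$ and $a\in g(C)$.

*Step 4: the Slater condition.* Take $\theta\in H$ with $\beta(\theta)=a$. For a finite sum $\eta=\sum_jr_jw_j$ with $\sum_j|r_j|\le1$, we have
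$$g(\theta,u_\theta,\eta)=a+\sum_jr_jy_{3j+3}.$$
Lemma 6.2(a) now gives $\overline{\operatorname{cone}}(g(C)-a)=Y$.

*Step 5: the dual value.* Choose $\theta\in\Theta$ with $(\alpha(\theta),\beta(\theta))=(\varphi(a),a)$. Since $|u_\theta|\le1$, there are $\{-1,1\}$-valued functions $\sigma_i$ converging weakly to $u_\theta$ in $L^2$. For $z_i=(\theta,\sigma_i,0)$ we have $f(z_i)=\varphi(a)$ and $\tau_l(z_i)\to0$ for each $l$. Thus $g(z_i)\to a$, and so $v_D(a)\le\varphi(a)$.

For the reverse inequality, Lemmas 2.3 and 5.1 provide $z_k\in C$ with
$$f(z_k)+k\operatorname{dist}(g(z_k),a-P)\le v_D(a)+1/k.$$
As $f\ge0$, the distances tend to $0$. Pass to a subsequence along which $(f(z_k),\bar\beta(z_k))\to(u,y)\in E$ and $\tau_l(z_k)\to\tau_l$ for all $l$. Then $y+\sum_l\tau_ly_l\in a-P$. Lemma 6.2(b) gives $\tau_l=0$ for all $l$, so $y\in a-P$. Finally,
$$v_D(a)\ge u\ge\varphi(y)\ge\varphi(a).\qquad\square$$

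**Corollary 6.4.** *For a closed convex cone $P$ in a separable Banach space, the following are equivalent:*

*(a) $P$ is of finite type;*

*(b) for all admissible data, (6.1) and $\psi(a)\in\mathbb R$ imply strong duality at $a$;*

*(c) for all admissible data, (6.1) and $\psi(a)\in\mathbb R$ imply $\psi(a)=v_D(a)$.*

*If these conditions fail, there is a nondegenerate segment $Q$ with the following property. For every analytic set $A\subseteq Q$, some admissible problem satisfies (6.1) and has a dual solution at every point of $Q$, while its gap is $0$ on $A$ and $1$ on $Q\setminus A$.*

*Proof.* Theorem 6.1 gives (a) ⇒ (b), and (b) ⇒ (c) is immediate.

If (a) fails, then $P$ has empty interior, so there is $v\notin P\cup(-P)$. Every function on the segment $Q=[0,v]$ is nonincreasing. Apply Theorem 6.3 with $\varphi=0$ and $\Psi=1-\chi_A$. Since $f\ge0$ and $v_D=0$ on $Q$, the multiplier $\lambda=0$ solves the dual at each point of $Q$. This proves the last assertion, and the choice $A=\emptyset$ shows that (c) fails. □

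**Remark 6.5.** The two model cones of [9] can fall on opposite sides of this dichotomy. A cone $P_1\times\{0\}\subseteq Y_1\times\mathbb R^m$ with $\operatorname{int}P_1\ne\emptyset$ is of finite type. The cone $L^p_+[0,1]$, $1\le p<\infty$, is not. Corollary 6.4 also shows that the open set of objectives in Theorem 5.2(b) cannot be replaced by a single objective, even when (6.1) holds.
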